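# How Large Must a Single-Agent Transformation Be? A Tight Exponent for Every Information Structure in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully observable cooperative task can be rewritten as a single-agent MDP in which the agents move one at a time, and single-agent optimality guarantees then carry over. We determine what such a rewriting costs under partial observability. To every finite sequential information structure, that is, every specification of who observes what, we assign a width $\omega$ that is computed from minimum cuts. We construct a sequential transformation of size exponential in $\omega$ whose policies distill into decentralized policies without loss. We then prove, with no complexity assumption, that no value-preserving transformation is essentially smaller. For alphabets of size $m$, the width is $m^w$ for an integer $w$, and the smallest equivalent MDP has size $\exp(\widetilde\Theta(m^w))$. Under the Exponential Time Hypothesis, the same exponent governs all algorithms, even at constant accuracy. The optimal transformation need not process decisions in temporal order. As consequences, only the round-trip delay matters for two communicating agents, and a hierarchy of $n$ agents over horizon $H$ has exponent about $nH/4$.

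## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) usually trains a team centrally and then deploys policies that use only local information. A basic question is whether such training can find the globally best decentralized policy, and at what cost.

Ye et al. (2022) answered it for fully observable tasks. They showed that factorized actors and value decompositions create local optima. Their remedy transforms the task into a single-agent MDP with one move per agent, solves that MDP, and distills the solution. They also run this method on partially observable benchmarks, where their guarantee does not apply.

Partial observability is hard in the worst case (Papadimitriou & Tsitsiklis, 1986; Bernstein et al., 2002). A designer, however, faces one particular information structure, with its own sensors, messages, memory and delays. Worst-case results do not say what that structure costs, or whether a better transformation for it remains to be found.

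We settle this for every sequential information structure with large enough alphabets. A single combinatorial quantity, the *width*, gives both a lower bound on all transformations (Section 3) and the size of an explicit sequential one (Section 4). When every variable takes $m$ values, the width is $m^w$. If $w\ge1$, then

$$\log\log(\text{size of the smallest equivalent MDP})=(1+o(1))\,w\log m .$$

This holds uniformly over all structures with $m^{o(1)}$ variables, so the horizon and the team may grow. Section 5 computes $w$ for standard models. For some of them, the usual common-information reduction has the wrong exponent.

## 2 Preliminaries & Related Work

### 2.1 RL Models

We use a finite sequential team model in the style of Witsenhausen (1971). The variables $V=\{1,\dots,k\}$ are listed in temporal order and split into *chance variables* $X$ and *decisions* $D\neq\emptyset$. Decision $i$ observes a set $I_i\subseteq\{1,\dots,i-1\}$. These data form the *information structure*.

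Variable $v$ takes $m_v\ge2$ values. A *history* is an element $z$ of $\mathcal Z=\prod_v[m_v]$, and $b=\log_2|\mathcal Z|$ is its length in bits. Chance variable $v$ has an arbitrary law $P_v(z_v\mid z_{<v})$. We write $P(z)=\prod_{v\in X}P_v(z_v\mid z_{<v})$. The team reward is $r\in[0,1]^{\mathcal Z}$.

A *decentralized policy* $\pi$ consists of one function $\pi_i(z_{I_i})$ per decision. Its value is

$$\mathcal J(\pi)=\sum_{z\in\mathcal Z(\pi)}P(z)r(z),\qquad \mathcal Z(\pi)=\{z: z_i=\pi_i(z_{I_i})\text{ for all }i\in D\}.$$

Let $\mathcal J^*=\max_\pi\mathcal J(\pi)$. Randomization does not increase this maximum.

A Dec-POMDP with $n$ agents and horizon $H$ has this form, with one observation and one decision per agent and step. There $r(z)$ is the expected normalized return given $z$. Conversely, arbitrary $P$ and $r$ are realized by letting the hidden state record the history. Messages, delays and forgetting are expressed through the sets $I_i$.

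### 2.2 Single-Agent Transformations

**Definition 2.1.** Fix the structure, the alphabets and $P$. A *transformation* is a finite MDP, discounted or of finite horizon, with two properties.

1. Its rewards are affine functions of $r$, and nothing else in it depends on $r$.
2. For some constant $\rho>0$, its optimal value is $\rho\mathcal J^*$ for every $r$.

Its *size* is its number of state-action pairs, where time is part of the state if the horizon is finite. We write $\mathrm{Cost}$ for the smallest possible size, in the worst case over $P$.

The MDP may depend on $P$ in any way and need not be efficiently computable. The definition includes agent-by-agent transformations (Bertsekas, 2019; Ye et al., 2022). It also includes the reachable parts of common-information MDPs (Nayyar et al., 2013) and occupancy MDPs (Dibangoye et al., 2016), and the sequential version of the latter (Peralez et al., 2025).

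The closest general upper bound is the team belief DAG (Zhang et al., 2023; Carminati et al., 2026). It proceeds in temporal order, and its size bound is exponential in the amount of information the team does not share. Peralez et al. (2024) make individual backups cheap under hierarchical sharing. The lower bounds we know of concern particular structures or the worst case over a class (Papadimitriou & Tsitsiklis, 1986; Koller & Megiddo, 1992; Bernstein et al., 2002). We know of no earlier result that determines the exponent for each structure.

We borrow several ideas. The closure operation below resembles inflation of information sets (Kaneko & Kline, 1995), and drawing variables uniformly is a form of static reduction (Witsenhausen, 1988). Martin et al. (1990) turned dynamic programs into extended formulations, and conflict graphs go back to Feige et al. (1996). Embedding hard instances by routing follows Marx (2010) and, with Beneš networks, Curticapean et al. (2025). Our contributions are the width, the transformation that attains it, and an embedding that works in every information structure.

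## 3 The Inherent Cost of Global Optimality: Width of an Information Structure

This section defines the width and states two lower bounds.

Draw an arc $v\to i$ whenever $v\in I_i$. Think of $T\subseteq D$ as the decisions whose rules have not yet been chosen. Call $A\subseteq V$ *$T$-closed* if it contains every $j\in D\setminus T$ with $I_j\subseteq A$. Let $\mathrm{cl}_T(A)$ be the smallest $T$-closed superset of $A$. Its variables can be computed from those of $A$ by the rules already chosen. For $T\ne\emptyset$, put

$$C(T)=\bigcap_{i\in T}\mathrm{cl}_T(I_i).$$

This set is $T$-closed and disjoint from $T$, and it grows as $T$ shrinks.

**Definition 3.1 (Width).** For $i\in T$, a *$(T,i)$-cut* is a set $S\subseteq V\setminus C(T)$ that meets every directed path from $X$ to $I_i$ avoiding $C(T)$. Paths with a single vertex count. Define

$$\omega_T(i)=\min_{(T,i)\text{-cuts }S}\ \prod_{v\in S}m_v,\qquad \omega(\mathbf m)=\max_{\emptyset\ne T\subseteq D}\ \min_{i\in T}\ \omega_T(i).$$

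A structure is thus wide when some group of decisions each receive much information beyond what the whole group knows. The formula makes sense for any real weights $m_v\ge1$.

An important case is the *two-scale setting*. Here the structure is fixed, and each variable is either *large*, with $m\to\infty$ values, or *small*, with a fixed number $q$ of values. Then $\omega=\Theta(m^w)$, where the *exponent* is

$$w=\max_{T}\ \min_{i\in T}\ \min_{(T,i)\text{-cuts }S}\ \#\{\text{large variables in }S\}.$$

Throughout, $c$ is a sufficiently large absolute constant.

**Transformations.** The first bound is unconditional and has no hidden dependence on the structure.

**Theorem 3.1.** *Take any information structure with all $m_v\ge ck$, and let the chance variables be independent and uniform. Put $m'_v=\max\{1,m_v/(ck^4b)\}$. Then every transformation satisfies*

$$\log_2(\mathrm{size})\ \ge\ \frac{\omega(\mathbf m')}{cb}-b-2 .$$

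**Arbitrary algorithms.** One might try to evade this bound with a reward-dependent transformation, a neural network, or a better-informed teacher followed by distillation. Under the Exponential Time Hypothesis (ETH), none of these improves the exponent.

**Theorem 3.2.** *Assume ETH. Fix a two-scale structure with $q\ge ck$ and $w\ge1$, and let $P$ and $r$ be given as tables.*

*(a) No algorithm computes $\mathcal J^*$ in time $2^{o((m/\log m)^w)}$.*

*(b) For every $\delta\in(0,1)$ there is a constant $\varepsilon>0$ such that no algorithm finds an $\varepsilon$-optimal decentralized policy in time $2^{O(m^{w-\delta})}$.*

For randomized algorithms, the same holds under randomized ETH.

Both theorems come from embedding an arbitrary bounded-degree graph on about $\omega$ vertices into the set of histories. The difficulty is that a single variable may have far fewer than $\omega$ values. Unrelated histories then look identical to some decisions, and this must create no unintended constraint. We resolve it by having the team's actions carry a linear network code. The proofs are in Appendices A.1 and A.2.

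## 4 A Sequential Transformation That Attains the Width

### 4.1 Sequential Transformation

Order the decisions greedily. Start with $T_1=D$. Choose $i_t\in T_t$ minimizing $\omega_{T_t}(i)$, and set $T_{t+1}=T_t\setminus\{i_t\}$. Write $C_t=C(T_t)$ and $C_0=\emptyset$. This order can differ from the temporal one.

**Definition 4.1 (Transformation $\Gamma$).** The MDP $\Gamma$ has stages $t=1,\dots,|D|$. Its state records everything drawn and chosen so far. At stage $t$:

1. The coordinates $z_v$ with $v\in C_t\setminus C_{t-1}$ are drawn independently and uniformly.
2. The agent chooses a *table* $\varphi_t$. This is a partial function from values of $z_{I_{i_t}}$ to $[m_{i_t}]$ with at most $\omega$ entries.

Finally, the remaining coordinates are drawn uniformly. The history $z$ is *accepted* if $\varphi_t(z_{I_{i_t}})$ is defined and equals $z_{i_t}$ for every $t$. The only reward is $P(z)r(z)$, paid if $z$ is accepted.

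This reward can be sampled without knowing the model. Play the actions $z_D$ in one real episode, and keep the return only if the chance variables come out as $z_X$.

**Theorem 4.1.** *For every structure and all alphabets, $\Gamma$ is a transformation with $\rho=2^{-b}$ and size at most $2^{ckb\,\omega}$. Every deterministic policy $\hat\pi$ of $\Gamma$ distills into a decentralized policy $\pi$ with $\mathcal J(\pi)\ge2^b\mathcal J_\Gamma(\hat\pi)$. Moreover, $\omega=\max_t\omega_{T_t}(i_t)$, so at most $k^2$ minimum-cut computations give the width.*

The proof is in Appendix A.3. Together with Theorem 3.1, it gives our main result.

**Corollary 4.2 (The optimal exponent).**

*(a) In the two-scale setting with $q\ge ck$, the cost is polynomial in $m$ if $w=0$. If $w\ge1$, then*

$$\Omega\!\left(m^w/\log^{w+1}m\right)\ \le\ \log\mathrm{Cost}\ \le\ O\!\left(m^w\log m\right).$$

*(b) Let all alphabets have size $m$, and let the structure vary with $m$ so that $k=m^{o(1)}$ and $w\ge1$. Then $\log\log\mathrm{Cost}=(1+o(1))\,w\log m$.*

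In case (a), backward induction on $\Gamma$ uses $2^{O(m^w\log m)}$ arithmetic operations. The exponent in Theorem 3.2 is therefore tight as well.

### 4.2 Global Optimality of Gradient Training

Any single-agent guarantee now transfers to decentralized policies under partial observability. We give one instance.

**Proposition 4.3.** *Run exact softmax natural policy gradient on $\Gamma$ from the uniform policy, with discount $1-1/(k+1)$ and a sufficiently large constant step size. After $O(k^2|\mathcal Z|/\varepsilon)$ iterations, distillation gives a decentralized policy with expected value at least $\mathcal J^*-\varepsilon$.*

## 5 Consequences for Standard Models

Consider $n\ge2$ agents over horizon $H$, each receiving one large observation per step and remembering all it has seen. Let $O_i=I_i\cap X$ be the observations available to decision $i$.

**Proposition 5.1.** *Always*

$$w\ \ge\ \max_T\min_{i\in T}\Big|O_i\setminus\bigcap_{j\in T}O_j\Big| .$$

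*Equality holds if all actions are small. It also holds if, for each $i$, every chance variable with a directed path to $I_i$ belongs to $I_i$. In either case, $w$ takes the values in Table 1.*

**Table 1.** The optimal exponent and the exponent of the common-information reduction. The latter is the largest number of private observations on which a prescription depends.

| Sharing of observations | Optimal exponent $w$ | Common information |
|---|---|---|
| Immediate and complete | $0$ | $0$ |
| None | $H$ | $H$ |
| Complete, with delay $d\le H$ | $d$ | $d$ |
| Two agents, delays $d_{12},d_{21}$ with $d_{12}+d_{21}\le H$ | $\lfloor(d_{12}+d_{21})/2\rfloor$ | $\max\{d_{12},d_{21}\}$ |
| Agent $a$ sees those of agents $1,\dots,a$; $n,H$ even | $nH/4$ | $(n-1)H$ |

For ordinary Dec-POMDPs and symmetric delays, the classical reduction has the optimal exponent. For asymmetric delays it can lose a factor of two in the exponent, and for hierarchies a factor approaching four.

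The inequality does not involve observed actions. Showing each agent its predecessors' actions, as the T-PPO algorithm of Ye et al. (2022) does, therefore leaves the exponent of an ordinary Dec-POMDP at least $H$.

## 6 Conclusion

One minimum-cut formula determines the exponent of the cost of reducing cooperative MARL to single-agent RL, for every sequential information structure. A suitably ordered sequential transformation with lossless distillation attains it.

Some limits remain. For a fixed structure, the bounds on $\log\mathrm{Cost}$ differ by logarithmic factors. The lower bounds need alphabets of size at least $ck$ and a hidden state that can record the history, so binary actions or small state spaces may allow savings. Methods outside Definition 2.1 are excluded only under ETH. Finally, the rewards of $\Gamma$ are very sparse, and we make no claim about its practical performance.

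## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. 1965.
- Bernstein, Givan, Immerman, Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 2002.
- Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.
- Carminati et al. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.
- Curticapean, Döring, Neuen, Wang. Can you link up with treewidth? *STACS*, 2025.
- Dibangoye, Amato, Buffet, Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR*, 2016.
- Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- Feige, Goldwasser, Lovász, Safra, Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
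- Göös, Jain, Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018.
- Ho et al. A random linear network coding approach to multicast. *IEEE Trans. Inf. Theory*, 2006.
- Impagliazzo, Paturi, Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Johnson, Szegedy. What are the least tractable instances of max independent set? *SODA*, 1999.
- Kaneko, Kline. Behavior strategies, mixed strategies and perfect recall. *Int. J. Game Theory*, 1995.
- Koetter, Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.
- Koller, Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.*, 1992.
- Li, Yeung, Cai. Linear network coding. *IEEE Trans. Inf. Theory*, 2003.
- Martin, Rardin, Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.
- Marx. Can you beat treewidth? *Theory of Computing*, 2010.
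- Nayyar, Mahajan, Teneketzis. Decentralized stochastic control with partial history sharing. *IEEE Trans. Autom. Control*, 2013.
- Papadimitriou, Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.*, 1986.
- Papadimitriou, Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Peralez, Delage, Buffet, Dibangoye. Solving hierarchical information-sharing Dec-POMDPs. *ICML*, 2024.
- Peralez et al. Optimally solving simultaneous-move Dec-POMDPs: the sequential central planning approach. *AAAI*, 2025.
- Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.*, 1974.
- Witsenhausen. On information structures, feedback and causality. *SIAM J. Control*, 1971.
- Witsenhausen. Equivalent stochastic control problems. *Math. Control Signals Syst.*, 1988.
- Ye, Li, Wang, Zhang. Towards global optimality in cooperative MARL with sequential transformation. arXiv:2207.11143, 2022.
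- Zhang, Farina, Sandholm. Team belief DAG. *ICML*, 2023.

## A Appendix

### A.1 Embedding Graphs into an Information Structure

Two histories *conflict at* $j\in D$ if they agree on $I_j$ and differ at $j$. The *conflict graph* on $\mathcal Z$ joins two histories when they conflict at some decision. A set of histories is independent exactly when it lies in some $\mathcal Z(\pi)$.

**Lemma A.1 (Embedding).** *Let $\emptyset\ne T\subseteq D$, let $p>k$ be prime, and let $\kappa_v\ge0$ and $K,\Delta\ge1$ be integers. Assume:*

- *every $(T,i)$-cut $S$ with $i\in T$ has $\sum_{v\in S}\kappa_v\ge K$;*
- *$m_v\ge100\Delta k$ for all $v$;*
- *$m_v\ge100\Delta k^2Kp^{\kappa_v+1}$ whenever $\kappa_v>0$.*

*Then there is an even $M$ with $2\le M\le36k^2K$ and the following property. Let $G$ have at most $p^K$ vertices and maximum degree at most $\Delta$. Form $G'$ by inserting $M$ new vertices into each edge. Then $G'$ is isomorphic to an induced subgraph of the conflict graph.*

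*Proof.* Write $C=C(T)$. Call $v$ a *carrier* if it ends a directed path from $X$ all of whose vertices lie outside $C$ and have positive $\kappa$. Let $Y$ be the set of carriers.

Every decision in $Y$ observes a carrier. So does every $j\in T$, since otherwise the variables outside $C$ with $\kappa_v=0$ would form a $(T,j)$-cut. In particular, $I_j\not\subseteq C$ for $j\in T$.

We will give each vertex of $G'$ a history made of *tags* and *payloads*. Tags locate the vertex along a subdivided edge, and payloads identify the edge.

**Step 1: labels.** Let $B_1,\dots,B_s$ be the distinct inclusion-minimal sets among $\mathrm{cl}_T(I_j)$, $j\in T$. Their intersection is $C$. None of them equals $C$, so $s\ge2$. For each $a$,

$$\text{some }j\in T\text{ has }I_j\subseteq B_a\text{ and }j\notin B_a. \tag{1}$$

Let $B_a^+=\mathrm{cl}_\emptyset(B_a)$ be the closure under all decisions. We claim that the sets can be numbered so that

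$$B_1\not\subseteq B_2^+. \tag{2}$$

Otherwise all the $B_a^+$ equal one set $E$. By (1), $E$ meets $T$, so $E\neq C$. Let $v$ be the earliest variable in $E\setminus C$. Some $B_a$ omits $v$, so $v$ is a decision with $I_v\subseteq E$. Since $v$ is earliest, $I_v\subseteq C$. This is impossible if $v\in T$, and it forces $v\in C$ if $v\notin T$. The claim follows.

The *labels* are $B_1,\dots,B_s$ and $B_2^+$. Each is $T$-closed, contains $C$, and differs from $V$.

**Step 2: tags.** Put $\lambda=2(s-1)$. Let $R$ be the least integer with $R\ge4Kk+4$ and $R\equiv5\pmod{10}$. Put $M=R\lambda+2\le36k^2K$.

Define an edge-labelled graph $F$. It has two vertices $h,h'$ and, for each $t\in[2\Delta]$, a *chain* $\beta_{t,0},\dots,\beta_{t,M-1}$.

- The edge $hh'$ has label $B_2$.
- Both ends of every chain are joined to $h'$ by edges labelled $B_2^+$.
- The edges along each chain repeat the labels $B_1,B_2,B_1,B_3,\dots,B_1,B_s$, with period $\lambda$.

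The first and last edges of a chain have label $B_1$, and consecutive chain edges have different labels.

Form a smaller graph $F_0$ by wrapping each chain around a ring of length $10\lambda$. That is, reduce the second index modulo $10\lambda$ and merge coinciding edges. The quotient map $\psi:F\to F_0$ preserves labels and is injective on the neighbours of each vertex. Each ring is attached to $h'$ at positions $0$ and $5\lambda+1$, so all cycles of $F_0$ are longer than $4\lambda$. Hence

$$\text{two vertices of }F_0\text{ are joined by at most one path of length}\le2\lambda. \tag{3}$$

For $I\subseteq V$, an *$I$-path* is a path all of whose labels contain $I$. We write $v$-path for $\{v\}$-path.

Let $v\notin C$. Any $\lambda$ consecutive ring edges include a label that omits $v$. A path visits $h'$ at most once, so a $v$-path in $F_0$ has length at most $2(\lambda-1)+2=2\lambda$. In particular, the edges of $F_0$ whose labels contain $v$ form a forest. A $v$-path in $F$ maps to a non-backtracking walk in this forest, hence to a $v$-path of the same length.

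Define the *$v$-tag* of a vertex $\beta$ of $F$ as follows.

- If $v\in Y$, it is the set of vertices of $F$ reachable from $\beta$ by $v$-paths.
- If $v\notin Y\cup C$, it is the set of vertices of $F_0$ reachable from $\psi(\beta)$ by $v$-paths.

*Tag property.* Let $I\not\subseteq C$, and suppose $\beta,\beta'$ have equal $v$-tags for all $v\in I\setminus C$. Then an $I$-path joins $\psi(\beta)$ to $\psi(\beta')$ in $F_0$. If $I$ contains a carrier, an $I$-path of length at most $2\lambda$ joins $\beta$ to $\beta'$ in $F$.

Indeed, each $v\in I\setminus C$ supplies a $v$-path in $F_0$, and these paths coincide by (3). A carrier supplies a path in $F$ that maps onto this common path and so has the same labels.

**Step 3: a network code.** There are linear maps $\ell_v:\mathbb F_p^K\to\mathbb F_p^{\kappa_v}$, $v\in Y$, with two properties.

- **(N1)** For each decision $j\in Y$, $\ell_j(u)$ is a linear function of $(\ell_v(u))_{v\in I_j\cap Y}$.
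- **(N2)** For each $j\in T$, $(\ell_v(u))_{v\in I_j\cap Y}$ determines $u$.

This is the multicast theorem of Li et al. (2003). We recall the algebraic proof (Koetter & Médard, 2003; Ho et al., 2006).

Split each carrier $v$ into $\kappa_v$ nodes, and replace each arc between carriers by all arcs between their nodes. Give each chance node a linear form in $u$ with indeterminate coefficients. Give each decision node an indeterminate linear combination of the forms at its predecessors. Then (N1) holds.

Fix $j\in T$, and suppose a node set $W$ separates the chance nodes from the nodes of $I_j$. The carriers with all their nodes in $W$, together with the variables outside $C$ having $\kappa_v=0$, form a $(T,j)$-cut. So $|W|\ge K$, and Menger's theorem gives $K$ disjoint paths.

The determinant of the $K$ forms at their ends is a nonzero polynomial, since we may route one coordinate of $u$ along each path. It has degree at most one in each coefficient. This is because, by acyclicity, each coefficient enters the matrix affinely through a term of rank at most one. The product of the determinants over $j\in T$ has degree at most $k<p$ in each coefficient. It is therefore nonzero for some choice of coefficients in $\{0,\dots,k\}$, which gives (N2).

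**Step 4: routes.** Every permutation $f$ of $\mathbb F_p^K$ is a composition of $2K-1$ permutations that each change only one coordinate, in the order $1,2,\dots,K,\dots,2,1$ (Beneš, 1965).

To see this, use induction on $K$. For each $u$, join $(u_2,\dots,u_K)$ to $(f(u)_2,\dots,f(u)_K)$. This gives a $p$-regular bipartite multigraph, which splits into $p$ perfect matchings. Overwrite $u_1$ by the index of its matching, realize each matching by induction, and overwrite the first coordinate by $f(u)_1$.

Identify the vertices of $G$ with distinct vectors in $\mathbb F_p^K$. Orient its edges and colour them properly with $2\Delta$ colours. Each colour class extends to a permutation that sends tails to heads. Thus every edge $e$ gets a route $u^0(e),\dots,u^{2K-1}(e)$ from its tail to its head, with

$$u^{g+1}(e)=u^g(e)+\sigma^g(e)\,d_g .$$

Here $\sigma^g(e)\in\mathbb F_p$, and the unit vector $d_g$ depends only on $g$. For every $g$, the vector $u^g(e)$ and the colour of $e$ determine $e$.

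**Step 5: payloads.** For $v\in Y$, define payloads at *levels* $0,\dots,4K-2$ by

$$y_v^{2g}(e)=\big(\ell_v(u^g(e)),\,0\big),\qquad y_v^{2g+1}(e)=\big(\ell_v(u^g(e)),\,\sigma^g(e)\big).$$

By linearity,

$$y_v^{2g+1}(e)\text{ determines both }y_v^{2g}(e)\text{ and }y_v^{2g+2}(e). \tag{4}$$

We assign each carrier a level at each chain vertex, starting from level $0$. Divide the first $R\lambda$ edges of the chain into $R$ rounds of $\lambda$ edges. The first two rounds are idle. Each following round raises the level of one carrier by one, across an edge whose label omits that carrier.

The carriers move from level $2g$ to $2g+1$ in temporal order, and then from $2g+1$ to $2g+2$ in reverse temporal order. This takes at most $4Kk$ rounds in all. The remaining rounds, at least two, are idle. The schedule has the following invariant.

**(L)** At each chain vertex, an initial segment of $Y$ is at one odd level, and the rest of $Y$ is at one adjacent even level. Either part may be empty.

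**Step 6: histories.** Place each original vertex $x$ of $G$ over $h$, with payloads $(\ell_v(x),0)$. For an edge $e$ of colour $t$, number the new vertices $(e,0),\dots,(e,M-1)$ from tail to head. Place $(e,a)$ over $\beta_{t,a}$, with the payloads of $e$ at the levels assigned there.

Because of the idle rounds, a vertex placed within distance $2\lambda$ of $h'$ is *at rest*. This means that its payloads are $(\ell_v(x),0)$, where $x$ is the nearest original vertex.

For a vertex $\xi$ of $G'$, define the history $z(\xi)$ by

$$z(\xi)_v=\begin{cases}\text{a constant}, & v\in C,\\ (v\text{-tag},\ \text{payload of }v), & v\in Y,\\ v\text{-tag}, & \text{otherwise,}\end{cases}$$

using the tags of the vertex of $F$ below $\xi$. Since $F$ has at most $100\Delta k^2K$ vertices and $F_0$ has at most $100\Delta k$, these values fit in the alphabets.

**Step 7: adjacent vertices conflict.** Let $\xi,\xi'$ be adjacent in $G'$. If they lie over a chain edge, let $B$ be its label. Otherwise they lie over $h$ and a chain end, and we let $B=B_2$.

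The two histories agree on $B$, by the definition of tags and the choice of where levels change. For $v\notin B$, their $v$-tags differ. Indeed, by (3) the only short path between their images in $F_0$ is the direct one, and it is not a $v$-path. By (1), the histories conflict.

**Step 8: there are no other conflicts.** Let $\xi,\xi'$ lie over $\beta,\beta'$, and suppose their histories agree on $I_j$. We show that they agree at $j$ or that $\xi,\xi'$ are adjacent. This is clear if $j\in C$.

*Case $j\notin T\cup C$.* Since $C$ is $T$-closed, $I_j\not\subseteq C$. Since labels are $T$-closed, every $I_j$-path is a $j$-path. A decision in $Y$ observes a carrier, so the tag property gives equal $j$-tags whether or not $j\in Y$.

It remains to compare payloads when $j\in Y$. Consider the $I_j$-path from $\beta$ to $\beta'$ in $F$. If it contains $h$ or $h'$, both vertices are at rest, and (N1) gives equal payloads at $j$.

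Otherwise the path lies in one chain. Then $j$ and the carriers it observes have the same levels at $\beta$ as at $\beta'$.

- If the level of $j$ is odd, the observed carriers share it by (L). Their payloads determine the first component of $j$'s payload by (N1), and each contains the second.
- If the level of $j$ is even, (L) and (4) recover the observed carriers' payloads at that level, and (N1) applies.

In both cases the payloads at $j$ agree.

*Case $j\in T$.* The tag property gives an $I_j$-path from $\beta$ to $\beta'$ in $F$. All its labels contain $\mathrm{cl}_T(I_j)$, and hence contain one fixed $B_a$. The sets $B_1,\dots,B_s$ are incomparable, so the path has no two consecutive chain edges. By (2), it cannot use both a $B_1$-edge and a $B_2^+$-edge. Neither endpoint is $h'$. Three possibilities remain.

1. *The path is trivial.* If $\beta=h$, then (N2) gives $\xi=\xi'$. Otherwise (L), (4) and (N2) recover $u^g(e)$ for some $g$ depending only on $\beta$. This determines $e$, so again $\xi=\xi'$.
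2. *The path is one chain edge.* Let $\xi''$ be the neighbour of $\xi$ over $\beta'$. By Step 7, its history agrees with $z(\xi)$ on $I_j$, and hence with $z(\xi')$. By the first possibility, $\xi''=\xi'$. So $\xi$ and $\xi'$ are adjacent.
3. *The path consists of two edges through $h'$.* Both vertices are at rest, and by (N2) they have the same nearest original vertex. If one lies over $h$, they are adjacent. Otherwise both labels are $B_2^+$, which contains $I_j$ and therefore $j$. The $j$-tags then agree, and so do all payloads.

Finally, suppose $z(\xi)=z(\xi')$. No label equals $V$, so the tag property with $I=V$ gives $\beta=\beta'$. The first possibility then gives $\xi=\xi'$. Thus $z$ is an induced embedding. $\square$

### A.2 Proofs of the Lower Bounds

Let $\alpha(G)$ be the independence number of $G$. Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets. The *extension complexity* $\mathrm{xc}$ of a polytope is the least number of inequalities in a linear system whose solution set projects onto it.

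We use the following known results, in which $\Delta$ and $\eta>0$ are absolute constants.

- **(F1)** For every $N\ge2$, some graph $G$ with at most $N$ vertices and maximum degree at most $\Delta$ has $\mathrm{xc}(\mathrm{STAB}(G))\ge2^{\eta N/\log_2N}$ (Göös et al., 2018, Theorem 1 and the remark after it).
- **(F2)** Under ETH, $\alpha$ cannot be computed in time $2^{o(N)}$ on $N$-vertex graphs of maximum degree at most $\Delta$ (Impagliazzo et al., 2001; Johnson & Szegedy, 1999).
- **(F3)** Under ETH, on the same graphs, $\alpha$ cannot be approximated within $\eta N$ in time $2^{O(N^{1-\delta'})}$ for any $\delta'>0$. This combines the quasilinear PCP of Dinur (2007) with the linear-size reductions of Papadimitriou & Yannakakis (1991).

We also need the effect of subdivision (Poljak, 1974). The $M$ new vertices on an edge can contribute up to $M/2$ to an independent set. If both endpoints are chosen, they can contribute only up to $M/2-1$, and then dropping one endpoint loses nothing. Hence

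$$\alpha(G')=\alpha(G)+|E(G)|\,M/2. \tag{5}$$

Likewise, the face of $\mathrm{STAB}(G')$ on which every edge contributes $M/2$ projects onto $\mathrm{STAB}(G)$. Hence

$$\mathrm{xc}(\mathrm{STAB}(G'))\ge\mathrm{xc}(\mathrm{STAB}(G)). \tag{6}$$

*Proof of Theorem 3.1.* Choose a prime $p\in(k,2k]$, and put $\kappa_v=\lceil\log_pm'_v\rceil$. Let $T$ attain $\omega(\mathbf m')$. Let $K$ be the least value of $\sum_{v\in S}\kappa_v$ over all $(T,i)$-cuts with $i\in T$. Then $N=p^K\ge\omega(\mathbf m')$. If $K=0$, the theorem is trivial, so assume $K\geq1$.

For $\kappa_v>0$ and $c\ge400\Delta$,

$$p^{\kappa_v+1}\le p^2m'_v\le\frac{m_v}{100\Delta k^2b}.$$

In particular, $N\le2^b$ and $K\le b$, so Lemma A.1 applies. Take $G$ from (F1), and let $Z\subseteq\mathcal Z$ induce $G'$.

Consider a transformation, and restrict $r$ to be supported on $Z$. Since $P(z)$ is constant, $\mathcal J^*$ is a fixed positive multiple of $\max_{y\in\mathrm{STAB}(G')}\langle r,y\rangle$.

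The occupancy measures of the MDP form a polytope $\mathcal O$. It is described by equations and one nonnegativity constraint per state-action pair. After rescaling, the rewards of the MDP have the form $\Lambda r+\nu$, where

$$\max_{\mu\in\mathcal O}\langle\mu,\Lambda r+\nu\rangle=\max_{y\in\mathrm{STAB}(G')}\langle r,y\rangle\qquad\text{for all }r\in[0,1]^Z.$$

Setting $r=0$ gives $\max_{\mathcal O}\langle\mu,\nu\rangle=0$. Let $\mathcal O'$ be the face where this maximum is attained. Replace $r$ by $\tau r$, divide by $\tau$, and let $\tau\downarrow0$. Since $\mathcal O$ has finitely many vertices,

$$\max_{\mu\in\mathcal O'}\langle\Lambda^\top\mu,r\rangle=\max_{y\in\mathrm{STAB}(G')}\langle r,y\rangle\qquad\text{for all }r\ge0.$$

By separation, $\Lambda^\top\mathcal O'$ and $\mathrm{STAB}(G')$ have the same downward closure. As $\mathrm{STAB}(G')$ is downward closed within the nonnegative orthant,

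$$\mathrm{STAB}(G')=\{y:\ 0\le y\le\Lambda^\top\mu\text{ for some }\mu\in\mathcal O'\}.$$

This system has $\mathrm{size}+2|Z|$ inequalities. By (6) and (F1),

$$2^{\eta N/b}\le\mathrm{size}+2^{b+1}\le2^{b+2}\cdot\mathrm{size}.$$

Taking $c\ge1/\eta$ completes the proof. $\square$

*Proof of Theorem 3.2.* Let $G$ have $N$ vertices and maximum degree at most $\Delta$. Let $T$ attain $w$. Take a prime $p>k$ and an integer $L\ge1$ with $p^{wL}\ge N$. Put $\kappa_v=L$ for large variables and $\kappa_v=0$ for small ones. Lemma A.1 applies with

$$K=wL,\qquad m=100\Delta k^2wL\,p^{L+1}.$$

It yields a set $Z$ that induces $G'$. The construction takes time polynomial in $m$. In particular, the code in Step 3 can be taken as $L$ independent copies of a code with capacities $0$ and $1$, which a bounded search finds.

Let the chance variables be jointly uniform on $Z_X=\{z_X:z\in Z\}$, regardless of the actions. Let $r$ be the indicator of $Z$. Then

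$$\mathcal J(\pi)=\frac{|Z\cap\mathcal Z(\pi)|}{|Z_X|},\qquad \mathcal J^*=\frac{\alpha(G')}{|Z_X|}.$$

(a) Fix $p$ and take the least admissible $L$. Then $m=\Theta(N^{1/w}\log N)$, so $(m/\log m)^w=\Theta(N)$. By (5), $\mathcal J^*$ determines $\alpha(G)$. Apply (F2).

(b) Fix $L$ with $(w-\delta)(L+1)<wL$, and take a prime $p=\Theta(N^{1/(wL)})$. Then $m^{w-\delta}=O(N^{1-\delta'})$ for some $\delta'>0$. Now $M$ is a constant, and $|Z_X|\le N(1+\Delta M)$. Put $\varepsilon=\eta/(1+\Delta M)$. Evaluating an $\varepsilon$-optimal policy takes polynomial time and, by (5), gives $\alpha(G)$ within $\eta N$. Apply (F3). $\square$

### A.3 Correctness and Optimality of the Transformation

*Proof of Theorem 4.1.*

**Width.** By the greedy choice, $\omega_{T_t}(i_t)\le\omega$ for all $t$. Conversely, given $T\neq\emptyset$, let $t$ be the first index with $i_t\in T$. Then $T\subseteq T_t$, so $C(T)\supseteq C_t$. Removing $C(T)$ from a $(T_t,i_t)$-cut gives a $(T,i_t)$-cut. Hence $\min_{i\in T}\omega_T(i)\le\omega_{T_t}(i_t)$.

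**Size.** A table is a set of at most $\omega$ observation-action pairs, out of at most $2^b$. So $\Gamma$ has size at most $(k+2)\,2^b(2^b+1)^{k\omega}\le2^{ckb\omega}$.

**From $\pi$ to $\hat\pi$.** Let $S$ be a minimum $(T_t,i_t)$-cut. We claim that two histories in $\mathcal Z(\pi)$ that agree on $C_t\cup S$ also agree on $I_{i_t}$. If they differ at a decision, they differ at a variable it observes. Tracing a difference backwards from $I_{i_t}$ would thus give a path from $X$ that avoids $C_t\cup S$, a contradiction.

So, for each value of $z_{C_t}$, at most $\omega$ values of $z_{I_{i_t}}$ occur in $\mathcal Z(\pi)$. Let $\hat\pi$ choose the restriction of $\pi_{i_t}$ to these values. It accepts all of $\mathcal Z(\pi)$, and so $\mathcal J_\Gamma(\hat\pi)\ge2^{-b}\mathcal J(\pi)$.

**Distillation.** Fix a deterministic $\hat\pi$. The sets $C_t$ are nested, so the table chosen at stage $t$ is a function $\varphi_t[z_{C_t}]$ of $z_{C_t}$ alone.

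Define $\pi_{i_1},\pi_{i_2},\dots$ in turn. Given an observation $o$ on $I_{i_t}$, extend it to $\mathrm{cl}_{T_t}(I_{i_t})$ by computing the added variables in temporal order. This uses only the rules $\pi_{i_1},\dots,\pi_{i_{t-1}}$. Let $\zeta$ be the restriction of the extension to $C_t$. Set $\pi_{i_t}(o)=\varphi_t[\zeta](o)$ if this is defined, and $\pi_{i_t}(o)=1$ otherwise. The result is a decentralized policy.

Let $z$ be accepted under $\hat\pi$, and suppose inductively that it obeys the first $t-1$ rules. For $o=z_{I_{i_t}}$, the extension agrees with $z$, so $\zeta=z_{C_t}$. Acceptance gives $\pi_{i_t}(o)=z_{i_t}$. Thus every accepted history lies in $\mathcal Z(\pi)$. Rewards are nonnegative, so $\mathcal J(\pi)\ge2^b\mathcal J_\Gamma(\hat\pi)$.

The two directions show that the optimal value of $\Gamma$ is $2^{-b}\mathcal J^*$. $\square$

*Proof of Corollary 4.2.* In (a), we have $b=O(\log m)$, $\omega(\mathbf m)\le q^km^w$ and $\omega(\mathbf m')=\Omega((m/\log m)^w)$. In (b), we have $b=m^{o(1)}$, $\omega(\mathbf m)=m^w$ and $\omega(\mathbf m')=m^{(1-o(1))w}$. Substitute these into Theorems 3.1 and 4.1. $\square$

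*Proof of Proposition 4.3.* Pad the action sets of $\Gamma$ with duplicates to a common set $\mathcal A$, and add an absorbing final state. All reward arrives at step $|D|\le k$. So the discount $\gamma=1-1/(k+1)$ scales every value by the same factor, which is at least $1/e$.

For rewards in $[0,1]$, exact softmax natural policy gradient from the uniform policy with step size $\theta$ has error at most

$$\frac{\log|\mathcal A|}{\theta\tau}+\frac1{(1-\gamma)^2\tau}$$

after $\tau$ iterations, for any initial distribution (Agarwal et al., 2021). With $\theta\ge\log|\mathcal A|$, the undiscounted error is $O(k^2/\tau)$.

Sample one action per state from the resulting policy. No state is visited twice before absorption, so this preserves the value in expectation. Distill by Theorem 4.1, which multiplies the error by at most $2^b=|\mathcal Z|$. $\square$

### A.4 Widths of the Standard Models

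*Proof of Proposition 5.1.* Closure adds only decisions, so $C(T)\cap X=\bigcap_{j\in T}O_j$. Every $(T,i)$-cut contains $O_i\setminus C(T)$, because of the single-vertex paths. This proves the inequality.

If actions are small, adding all decisions outside $C(T)$ to this set gives a cut with no further large variables. Under the second hypothesis, the set is already a cut. This proves equality in both cases.

We now evaluate the formula, writing $(a,t)$ for the decision of agent $a$ at time $t$.

*Delay $d$.* Let $(a,t)$ have the earliest time in $T$. All observations up to time $t-d$ are common to $T$, so this decision contributes at most $d$. The set $T=\{(1,H),(2,H)\}$ attains $d$. The cases $d=0$ and $d=H$ give the first two rows.

*Two delays.* Let $d_{12}$ be the delay from agent 1 to agent 2, and put $d=d_{12}+d_{21}$. Each agent's observation sets are nested, so only its earliest decision in $T$ matters. If only one agent appears, the value is zero. Otherwise call these decisions $(1,t)$ and $(2,t')$. If one of their sets contains the other, the value is again zero. If not, the two differences have sizes

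$$\min\{t,\ t-t'+d_{12}\}\quad\text{and}\quad\min\{t',\ t'-t+d_{21}\}.$$

Their sum is at most $d$, so $w\le\lfloor d/2\rfloor$. For $d\ge2$, choose $\max\{t,t'\}=H$ and $t-t'=\lfloor d/2\rfloor-d_{12}$. Then $t,t'\ge\lfloor d/2\rfloor$, and both differences have size at least $\lfloor d/2\rfloor$.

*Hierarchy.* Here $O_{(a,t)}=[a]\times[t]$. Let $a$ be the least agent index and $t$ the least time in $T$. The common observations are $[a]\times[t]$. A member of $T$ with index $a$ contributes at most $a(H-t)$, and a member with time $t$ contributes at most $t(n-a)$. The set $T=\{(a,H),(n,t)\}$ attains both bounds. Hence

$$w=\max_{a\in[n],\,t\in[H]}\min\{a(H-t),\ t(n-a)\}.$$

The product of the two terms is at most $(nH/4)^2$, so $w\le nH/4$. For even $n$ and $H$, equality holds at $a=n/2$ and $t=H/2$. $\square$
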